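# Density Thresholds for the Competition of Plant Stems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Bressan, Galtung, Reigstad and Ridder, each stem in a uniform population maximizes the sunlight it collects, minus a transport cost with exponent $\alpha\in\,]0,1[$. A unique competitive equilibrium is known to exist when the density of stems is sufficiently small. We prove that uniqueness holds at every density, while existence fails at high density. In natural units, the transition occurs at densities of exact order $\alpha/(1-\alpha)$, and as $\alpha\to0$ it is located at $(1+o(1))\alpha$. For stems of fixed length and thickness, we give an explicit necessary and sufficient condition for existence.

## 1 Introduction

Variational problems in which a plant balances captured sunlight against a ramified transport cost were formulated in [5] and further analyzed in [1, 3]. Bressan, Galtung, Reigstad and Ridder [2] turned this into a game among many identical stems. An equilibrium is a stem which is optimal in the shade cast by a population of its own copies. In their Model 1 only the shape of the stem is optimized. In Model 2 the length and the distribution of leaves are free as well.

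Their main result [2, Theorem 7.2] states that Model 2 has a unique equilibrium if the density $\rho_0$ of stems is sufficiently small. The proof perturbs the case of no shade and gives no estimate on the admissible densities. For Model 1 they prove uniqueness at every density, and existence at small density [2, Section 4]. We know of no later result on these equilibria outside the perturbative range. For a different, simpler game of tree heights, Iwasa, Cohen and Leon [7] found that a population of identical trees can give way to one with several heights.

The aim of this paper is to describe what happens without the smallness assumption. Let $\theta_0$ be the angle between the light rays and the vertical, and let $c$ be the coefficient of the transport cost. Model 2 depends on $\rho_0$ and $c$ only through

$$\delta\doteq\frac{\rho_0}{c^{1/\alpha}\cos\theta_0}.\tag{1.1}$$

Our main result, Theorem 4.1, shows that there is at most one equilibrium for every $\delta>0$. It exists if $\delta< c_1\alpha/(1-\alpha)$, and it does not exist if $\delta>c_2\alpha/(1-\alpha)$, where $c_1,c_2>0$ depend only on $\theta_0$. As $\alpha\to0$, both constants can be taken arbitrarily close to $1$. As $\alpha\to1$, we obtain equilibria in which an arbitrarily small fraction of the light reaches the ground.

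Section 2 recalls the two models. In Section 3 we solve the existence problem for Model 1 completely. In particular, equilibria exist at all densities precisely when $\sin\theta_0\ge1/e$.

The remaining sections concern Model 2. In Section 4 the necessary conditions are reduced to one scalar ODE with a monotone right hand side, which singles out a unique candidate. In Section 5 we prove its global optimality, in the stated range, by constructing verification functions. In Section 6 we show that at higher densities the candidate gains by cutting off its own top. Section 7 contains some concluding remarks.

## 2 The two competition models

Throughout the paper $\theta_0\in\,]0,\pi/2[$ is fixed and $s_0\doteq\sin\theta_0$. A stem starts from the ground, and its tangent makes an angle $\theta\in[\theta_0,\pi/2]$ with the horizontal. If it carries leaves with density $u$ and the light has intensity $I$, it collects $I\,G(\theta,u)$ per unit length, where

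$$G(\theta,u)\doteq\cos(\theta-\theta_0)\Big(1-\exp\Big\{\frac{-u}{\cos(\theta-\theta_0)}\Big\}\Big).$$

Controls are measurable functions of the height $y$.

**Model 1 (fixed length and thickness).** Constants $\ell,\kappa,\rho>0$ are given.

**(OP1)** *Maximize $\int_0^h I(y)\,\frac{G(\theta,\kappa)}{\sin\theta}\,dy$ over $h>0$ and $\theta(\cdot)$, subject to $\int_0^h \frac{dy}{\sin\theta}=\ell$.*

A population of such stems with density $\rho$ produces the light intensity

$$I(y)=\exp\Big\{-\int_{\min\{y,h\}}^h\frac{\rho\kappa}{\sin\theta}\,dy'\Big\}.\tag{2.1}$$

**Model 2 (variable length and thickness).** Constants $0<\alpha<1$ and $c,\rho_0>0$ are given. The controls are $\theta$ and $u\ge0$, and $z(y)\doteq\int_y^\infty \frac{u}{\sin\theta}\,dy'$ is the mass of leaves above height $y$.

**(OP2)** *Maximize $\int_0^\infty\frac{I(y)G(\theta,u)-cz^\alpha}{\sin\theta}\,dy$ among all stems with $\int_0^\infty z^\alpha dy<\infty$.*

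Two stems are identified if their controls agree a.e. on the set where $z>0$. A population with density $\rho_0$ produces the light intensity

$$I(y)=\exp\Big\{-\frac{\rho_0}{\cos\theta_0}\,z(y)\Big\}.\tag{2.2}$$

**Definition 2.1** ([2]). A stem is a **competitive equilibrium** if it is optimal for (OP1), respectively (OP2), when $I$ is the intensity (2.1), respectively (2.2), generated by that same stem.

We shall repeatedly use the following functions of $v>0$:

$$R\doteq1-e^{-v},\quad \phi\doteq1-(1+v)e^{-v},\quad g\doteq\frac Rv,\quad \nu\doteq\frac{\phi}{vR},\quad\chi\doteq\frac{e^v\phi}{v^2}.$$

Both $R$ and $\phi$ increase from $0$ to $1$, while $g$ decreases from $1$ to $0$. Moreover

$$\frac{d\ln R}{d\ln\phi}=\nu,\qquad \frac{d\ln g}{d\ln\phi}=\nu-\chi.\tag{2.3}$$

As $v\to0$ we have $\nu,\,g\chi\to1/2$. As $v\to\infty$ we have $\chi-\nu\to\infty$ and $g\chi\to\infty$. In particular $\inf g\chi>0$.

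**Lemma 2.2.** *One has $\nu\le1/2$ and $R^2/2\le\phi\le R$. Given $v,w>0$, set*

$$X\doteq\frac{\phi(w)}{\phi(v)},\qquad\xi\doteq X\frac{R(v)}{R(w)},\qquad\gamma\doteq\frac{g(w)}{g(v)},\qquad U\doteq\gamma\big[g(v)+(1-g(v))\xi\big].$$

*Then $U\le2\gamma$. If $w\ge v$, then $\xi\ge\sqrt X$ and $U\le1$. If $w\le v$, these last two inequalities are reversed.*

**Proof.** We have $\phi\le R$, $(vR-2\phi)'=\phi\ge0$ and $(2\phi-R^2)'=2e^{-v}(v-R)\ge0$. This gives the first assertion. The bounds on $\xi$ follow from (2.3) and $\nu\le1/2$.

The function $\Psi\doteq(v-R)/\phi$ is increasing, because its numerator and denominator vanish at $0$ and the ratio $(e^v-1)/v$ of their derivatives is increasing. The identity $1-U=(\Psi(w)-\Psi(v))\phi(w)/w$ thus gives the sign of $1-U$.

Finally, $\xi\le R(v)/\phi(v)$, so that $U/\gamma\le g+(1-g)R/\phi=R^2/\phi\le2$. ∎

## 3 Stems with fixed length and thickness

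In this section $G(\theta)=G(\theta,\kappa)$ and $v=\kappa/\cos(\theta-\theta_0)$. As in [2, Section 3], optimal angles are described by the function

$$E(\theta)\doteq G(\theta)-G'(\theta)\tan\theta=\kappa e^{-v}+\frac{\cos\theta_0}{\cos\theta}\,\phi(v),\qquad E_0\doteq E(\theta_0)=1-e^{-\kappa}.$$

**Theorem 3.1.** *If $\sin\theta_0\ge1/e$, Model 1 has a competitive equilibrium for all $\ell,\kappa,\rho>0$. If $\sin\theta_0<1/e$, it has one if and only if*

$$\rho\kappa\ell\ \le\ \ln\frac{E\big(\arcsin(e\sin\theta_0)\big)}{1-e^{-\kappa}}.\tag{3.1}$$

The proof relies on a concavity property.

**Lemma 3.2.** *On $[\theta_0,\pi/2[$ the function $E$ increases from $E_0$ to $+\infty$. The function*

$$S(\sigma)\doteq\sin E^{-1}(E_0e^\sigma),\qquad\sigma\ge0,$$

*is smooth and concave, and increases from $s_0$ to $1$.*

**Proof.** Set $T\doteq\tan(\theta-\theta_0)\le\tan\theta$ and

$$Y\doteq\frac{\cos\theta_0}{\kappa\cos\theta}(e^v-1-v)=(1+T\tan\theta)\frac{e^v-1-v}{v}.$$

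Since $v'=vT$, one finds $E=\kappa e^{-v}(1+Y)$ and $E'=\kappa e^{-v}(vT^2+Y)\tan\theta>0$. It remains to show that

$$\frac{d\ln E}{d\sin\theta}=\frac{\tan\theta}{\cos\theta}\cdot\frac{vT^2+Y}{1+Y}\tag{3.2}$$

is increasing. For $\theta>\theta_0$ we have $(vT^2)'\ge3T\cdot vT^2$ and $0\le Y'/Y\le\tan\theta+(v+2)T$. Hence the logarithmic derivative of (3.2) is

$$\cot\theta+2\tan\theta+\frac{(vT^2)'+Y'\frac{1-vT^2}{1+Y}}{vT^2+Y}\ \ge\ 2\tan\theta-\frac{vT^2}{vT^2+Y}\big[\tan\theta+(v-1)T\big].$$

The bracket is at most $\max\{1,v\}\tan\theta$. On the other hand,

$$\frac{vT^2}{vT^2+Y}\le\frac{v^2}{v^2+e^v-1-v}\le\min\Big\{1,\frac3{2v}\Big\},$$

because $\frac32v^2+\frac16v^3+\frac1{24}v^4\ge\frac23v^3$. The logarithmic derivative is therefore positive. ∎

**Proof of Theorem 3.1. 1.** Let $I$ be generated by any admissible stem through (2.1). It is continuous, positive, non-decreasing, and strictly increasing on $[0,s_0\ell]$. For $h\in[s_0\ell,\ell]$, call $V(h)$ the supremum of the payoff among stems of height $h$.

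For $\Lambda>0$, the function $\theta\mapsto(I(y)G(\theta)-\Lambda)/\sin\theta$ has derivative $(\Lambda-IE)\cos\theta/\sin^2\theta$. Its unique maximizer is thus

$$\theta_\Lambda(y)=E^{-1}\big(\max\{E_0,\Lambda/I(y)\}\big).$$

Since $\max G=E_0$, the maximum value $H(y,\Lambda)$ has the sign of $E_0I(y)-\Lambda$.

As $\Lambda$ ranges over $[E_0I(0),\infty[$, the length $\int_0^hdy/\sin\theta_\Lambda$ decreases strictly from $h/s_0$ to $h$. For $s_0\ell<h<\ell$ it equals $\ell$ at a unique value $\Lambda(h)$, which depends continuously on $h$. Hence $\theta_{\Lambda(h)}$ is the unique best stem of height $h$, and

$$V(h)=\min_{\Lambda>0}\Big\{\Lambda\ell+\int_0^hH(y,\Lambda)\,dy\Big\},$$

with the minimum attained at $\Lambda(h)$. It follows that $V'(h)=H(h,\Lambda(h))$. Comparing $\Lambda(h)$ with $E_0I(h)$, we obtain

$$\operatorname{sign}V'(h)=\operatorname{sign}\big(\ell-L(h)\big),\qquad L(h)\doteq\int_0^h\frac{dy}{S\big(\ln(I(h)/I(y))\big)}.\tag{3.3}$$

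As $h$ tends to $s_0\ell$ or to $\ell$, the length constraint forces $\theta$ to converge in measure to $\theta_0$ or to $\pi/2$. So $V$ is continuous at the endpoints. Since $L(s_0\ell)<\ell<L(\ell)$, every maximum point of $V$ is interior and satisfies $L(h)=\ell$.

**2.** For an equilibrium of height $h^*$ we thus have $\Lambda(h^*)=E_0$. In terms of $\sigma=-\ln I(y)$, this means

$$\sin\theta=S(\sigma),\qquad\frac{d\sigma}{dy}=-\frac{\rho\kappa}{S(\sigma)},\qquad\sigma(0)=\bar\sigma\doteq\rho\kappa\ell,\qquad\sigma(h^*)=0.$$

These equations define exactly one stem, which is the candidate found in [2, Section 4.1]. It is an equilibrium if and only if $h^*$ maximizes the corresponding function $V$.

**3.** For $h>h^*$ one has $L(h)=\ell+(h-h^*)/s_0>\ell$. For $h<h^*$, setting $\tau=\sigma(h)$ we compute

$$\rho\kappa\big(L(h)-\ell\big)=\int_\tau^{\bar\sigma}\frac{S(\sigma)}{S(\sigma-\tau)}\,d\sigma-\bar\sigma=\int_0^{\bar\sigma-\tau}\frac{S(\sigma+\tau)-S(\sigma)}{S(\sigma)}\,d\sigma-\tau.\tag{3.4}$$

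By concavity, this is at most $\tau\big[\ln(S(\bar\sigma-\tau)/s_0)-1\big]$. If $S(\bar\sigma)\le es_0$, it is negative for every $h<h^*$, and by (3.3) the maximum of $V$ is attained at $h^*$.

On the other hand, the right hand side of (3.4) divided by $\tau$ tends to $\ln(S(\bar\sigma)/s_0)-1$ as $\tau\to0$. If $S(\bar\sigma)>es_0$, then $V'<0$ on a left neighborhood of $h^*$, and the candidate is not optimal.

An equilibrium therefore exists if and only if $S(\rho\kappa\ell)\le es_0$. By the definition of $S$, this is the assertion of the theorem. ∎

The right hand side of (3.1) tends to zero with $\kappa$. Thus, when $\sin\theta_0<1/e$, any smallness condition on $\rho\kappa$ which guarantees existence must depend on $\kappa$.

## 4 Stems with variable length and thickness

We now turn to Model 2. Multiply all lengths and masses by $\rho_0/\cos\theta_0$, and set

$$\lambda\doteq\frac1{\sin\theta},\qquad b\doteq\frac{\cos(\theta-\theta_0)}{\sin\theta}\in\Big[s_0,\frac1{s_0}\Big],\qquad v\doteq\frac u{\cos(\theta-\theta_0)},\qquad C(z)\doteq\Big(\frac z\delta\Big)^\alpha,$$

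with $\delta$ as in (1.1). Up to a positive factor, the payoff becomes

$$J=\int_0^\infty\big[I\,b\,R(v)-\lambda\,C(z)\big]dy,\qquad z'=-bv,\qquad z(\infty)=0,$$

while (2.2) reduces to $I=e^{-z}$. Define

$$\delta^-(\alpha)\doteq\inf\{\delta>0;\ \text{no equilibrium exists}\},\qquad\delta^+(\alpha)\doteq\sup\{\delta>0;\ \text{an equilibrium exists}\}.$$

**Theorem 4.1.** *Let $\theta_0\in\,]0,\pi/2[$ be given.*

*(i) For all $\alpha\in\,]0,1[$ and $\delta>0$, Model 2 has at most one competitive equilibrium.*

*(ii) There exist $c_1,c_2>0$, depending only on $\theta_0$, such that*

$$c_1\frac\alpha{1-\alpha}\ \le\ \delta^-(\alpha)\ \le\ \delta^+(\alpha)\ \le\ c_2\frac\alpha{1-\alpha}\qquad\text{for all }\alpha\in\,]0,1[\,.$$

*(iii) $\displaystyle\lim_{\alpha\to0}\frac{\delta^-(\alpha)}\alpha=\lim_{\alpha\to0}\frac{\delta^+(\alpha)}\alpha=1.$*

Part (i) is proved in this section. Parts (ii) and (iii) are proved in Sections 5 and 6.

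### 4.1 Necessary conditions

Given numbers $0\le p<C$, there are unique $A>0$ and $\theta\in[\theta_0,\pi/2[$ such that

$$(0,p)+A(\cos\theta_0,\sin\theta_0)=C(\cos\theta,\sin\theta).\tag{4.1}$$

Explicitly, $p/C=\sin(\theta-\theta_0)/\cos\theta_0$ and $A/C=\cos\theta/\cos\theta_0$. Notice that $C-p\le A\le C$. Taking inner products with unit vectors, one obtains

$$p+b(\hat\theta)A\le\lambda(\hat\theta)C\qquad\text{for all }\hat\theta\in[\theta_0,\pi/2],\tag{4.2}$$

with equality at $\hat\theta=\theta$. Moreover $dp+b\,dA=\lambda\,dC$. Setting

$$r\doteq\frac p{bA}=\tan\theta\,\tan(\theta-\theta_0),\qquad\beta\doteq\frac{\cos\theta_0\cot\theta}{b\sin^2\theta}\in[0,s_0^{-2}],$$

for $p>0$ we also have

$$d\ln A=d\ln C-r\,d\ln\frac pC,\qquad d\ln b=-\beta r\,d\ln\frac pC.\tag{4.3}$$

The functions $p,q$ below are the dual variables of [2, Sections 5–6], and (4.1) is a geometric form of the first integral found there. We derive the conditions directly, since no regularity of the equilibrium is assumed.

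**Lemma 4.2.** *An equilibrium has finite positive height $h$ and finite mass $z(0)$. On $]0,h[$ the function $v$ is positive and $\mathcal C^1$, with $v(0+)=\infty$. There is a $\mathcal C^1$ function $0<p<C(z)$ such that (4.1) holds with $C=C(z)$ and $A=I\phi(v)$, and*

$$p'=-bR(v)\,I',\qquad p(h-)=0.\tag{4.4}$$

**Proof. 1.** If $z\equiv0$, then $I\equiv1$ and a short stem with $v=1$ has positive payoff. Hence $h\doteq\sup\{y;\ z(y)>0\}>0$. For $y<h$ define

$$q(y)\doteq\int_0^y\lambda\,C'(z)\,dy'.$$

Replace $v$ by $\hat v\ge0$, where $\hat v-v$ is bounded and has compact support in $]0,h[$. By the concavity of $C$ and Fubini's theorem, the payoff increases by at least

$$\int b\big[I\,(R(\hat v)-R(v))-q\,(\hat v-v)\big]dy.$$

Optimality thus implies $v=\max\{0,\ln(I/q)\}$ a.e.

Since the cost is finite, $y\,z(y)^\alpha$ is bounded. Hence $q(y)\ge\text{const}\cdot y^{1/\alpha}$ with a positive constant. Therefore $v$ is integrable near $0$ and vanishes for large $y$. This gives $z(0)<\infty$, $h<\infty$ and $v(0+)=\infty$.

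**2.** Next, vary $\theta$ keeping $m=bv$ fixed, so that $z$ does not change. For a.e. $y<h$, the value $b(y)$ maximizes $b\mapsto IbR(m/b)-\lambda(b)C$. Here

$$\lambda(b)=\sqrt{1+(b-s_0)^2/\cos^2\theta_0}$$

is strictly convex, and the derivative of the first term at $b(y)$ is $A\doteq I\phi(v)$. Hence $\theta(y)$ is the unique minimizer in

$$p(y)\doteq\min_{\theta\in[\theta_0,\pi/2]}\big\{\lambda(\theta)C(z(y))-b(\theta)A(y)\big\}.\tag{4.5}$$

In particular $\theta$ can be taken continuous, and $z,I,q$ are $\mathcal C^1$ on $]0,h[$.

**3.** The derivative $(\ln(I/q))'=bv-q'/q$ is negative wherever $I\le q$. If $v$ vanished at some $y_1<h$, it would therefore vanish on $[y_1,h[$, against the definition of $h$. So $v=\ln(I/q)>0$. From $A=I-q-qv$ we get

$$dA=R\,dI-v\,dq.\tag{4.6}$$

Since the minimizer in (4.5) is unique, $p$ is $\mathcal C^1$ and

$$p'=\lambda C'(z)z'-bA'=-bv\,q'-b(RI'-vq')=-bRI'.$$

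**4.** The limit $v(h-)$ exists because $q$ is monotone. Suppose it is positive. Stretch the portion of the stem above height $h-\eta$ by a factor $2$, halving $v$. Since $I$ is non-decreasing and $2R(v/2)-R(v)=R(v/2)^2$, the sunlight increases by at least a fixed positive multiple of $\eta$. The cost increases by $o(\eta)$, a contradiction. Hence $A(h-)=0$ and $p(h-)=0$.

By (4.4), $p>0$ on $]0,h[$. Testing (4.5) with $\theta=\theta_0$ yields $A<C$. The derivative of the function minimized in (4.5) is $(A\cos\theta_0-C\cos\theta)/\sin^2\theta$. So the minimizer is interior and satisfies $C\cos\theta=A\cos\theta_0$, and the minimum is $p=C\sin\theta-As_0$. This is (4.1). ∎

### 4.2 Uniqueness of the equilibrium

We take the mass $\zeta=z(y)$ as independent variable, so that $I=e^{-\zeta}$. By Lemma 4.2, on $[0,z(0)[$ the function $p$ solves

$$\frac{dp}{d\zeta}=F(\zeta,p)\doteq e^{-\zeta}\,b\,R(v),\qquad p(0)=0.\tag{4.7}$$

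Here $A$ and $b=b(\theta)$ are obtained from $(p,C(\zeta))$ through (4.1), while $v\in\,]0,\infty]$ is determined by $\phi(v)=\min\{1,e^\zeta A\}$. For $p\ge C(\zeta)$ we set $F=0$.

**Proof of Theorem 4.1(i).** The function $F$ is continuous on $[0,\infty[^2$, with $0\le F\le1/s_0$. When $p$ increases, $\theta$ increases, so that $A$, $b$ and $v$ do not increase. Hence $F$ is non-increasing in $p$.

By Peano's theorem (4.7) has a global solution. It is unique, because the distance between two solutions cannot increase. By Lemma 4.2, the total mass of an equilibrium is the first value $\zeta=Z$ at which $A=e^{-\zeta}$. The stem is then determined by

$$y(\zeta)=\int_\zeta^Z\frac{d\zeta'}{bv}.\tag{4.8}$$

∎

### 4.3 Properties of the candidate

The above construction yields a stem for every $\delta>0$, whether or not it is optimal. Indeed, $C-p$ vanishes at $\zeta=0$, and has positive derivative at every $\zeta>0$ where it is $\le0$. Hence $0<p<C$ for all $\zeta>0$.

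From now on primes on $p,A,q,C$ denote derivatives in $\zeta$. As long as $A<I$, set $q\doteq Ie^{-v}$. From $dp+b\,dA=\lambda\,dC$ and (4.6) we get

$$A'=\frac{C'}{\cos(\theta-\theta_0)}-IR,\qquad q'=-\frac{\lambda C'}{bv}.\tag{4.9}$$

Integrating the first equation, we obtain

$$I-A=1-\int_0^\zeta q\,d\zeta'-\int_0^\zeta\frac{C'}{\cos(\theta-\theta_0)}\,d\zeta'.\tag{4.10}$$

Thus $Z$ is well defined, and

$$Z\le\delta,\qquad p(\zeta)\le\zeta/s_0.\tag{4.11}$$

By (4.9), the height $h=y(0)$ in (4.8) is at most $1/C'(Z)$. We call this stem the **candidate**. An equilibrium exists if and only if the candidate is optimal for the light intensity it generates.

Let an upper dot denote $\zeta\,d/d\zeta$, and set $n\doteq\dot p/p>0$. By (4.7), (4.3) and (2.3), on $]0,Z[$ one has

$$\zeta=nr\frac\phi R,\qquad\Omega\doteq\frac{\dot\phi}{\phi}=\alpha+\zeta-r(n-\alpha),\tag{4.12}$$

$$\frac{\dot n}n=1-n-\zeta-\beta r(n-\alpha)+\nu\,\Omega.\tag{4.13}$$

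Here and below, $R,\phi,g,\nu,\chi$ are evaluated at $v(\zeta)$ unless another argument is shown.

As $\zeta\to0$, (4.11) gives $p/C\to0$. Hence $A\sim C$ and $p'\sim\sqrt{2C}/s_0$, so that $p=o(\zeta)$ and $n(0+)=1+\alpha/2$. Since $\nu\le1/2$, (4.13) shows that $\dot n<0$ wherever $n\ge1+\alpha/2$. Therefore

$$n\le1+\alpha/2\qquad\text{on }]0,Z[\,.\tag{4.14}$$

In the remainder of the paper we write $\varepsilon\doteq(1-\alpha)/\alpha$.

## 5 Existence of an equilibrium

### 5.1 A sufficient condition for optimality

We use the classical method of verification functions [4, 6]. The function will be built by extending $p$ away from the candidate in a self-similar way.

Let $f$ be a positive, non-decreasing $\mathcal C^1$ function on $]0,\infty[$, with $f(1)=1$ and $f(x)\le\max\{1,x\}$. Let $z_1\in[Z,\infty]$. For $0<\zeta\le Z$ and finite $z\in\,]0,z_1]$, set

$$x\doteq z/\zeta,\qquad P\doteq p(\zeta)f(x).$$

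When $P<C(z)$, a tilde denotes the quantities obtained from $(P,C(z))$ through (4.1). We define $w\in\,]0,\infty]$ by $\phi(w)=\min\{1,e^\zeta\tilde A\}$. For $\zeta<Z$ we set $\gamma\doteq g(w)/g(v)$ and

$$D(\zeta,x)\doteq f'-n\gamma+(nf-xf')\frac{bv}{\tilde bw},\tag{5.1}$$

with $D=f'$ when $w=\infty$.

**Lemma 5.1.** *The candidate is an equilibrium provided that the following holds.*

*(a) $P<C(z)$, and $\tilde A$ is non-decreasing in $z$. If $z_1<\infty$, then $\tilde A\ge1$ at $z=z_1$.*

*(b) $\int_1^xD(\zeta,x')\,dx'\ge0$ for all $0<\zeta<Z$ and all finite $x\in\,]0,z_1/\zeta]$.*

**Proof. 1.** Let $\zeta(y)$ be the mass of the candidate above height $y$, and regard $P$ as a function of $(y,z)$. Extend it to be constant in $z$ for $z\ge z_1$, and zero for $y\ge h$. It is continuous for $z>0$, because $p=o(\zeta)$. Extend $\tilde A$ and $w$ accordingly, and set

$$Q(y,z)\doteq\sup_{\hat v>0}\frac{I(y)R(\hat v)-\tilde A}{\hat v}=Ie^{-w}\in[0,1].\tag{5.2}$$

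As a function of $I,\tilde A>0$, this supremum is $\mathcal C^1$. Its partial derivatives are $g(w)$ and $-1/w$, both equal to zero if $w=\infty$. By (a), $Q=0$ for $z\ge z_1$, and $Q(0,z)=0$ for $z\ge Z$.

Call $J^*(y)$ the payoff of the portion of the candidate above height $y$, and define

$$W(y,z)\doteq J^*(y)+\int_{\zeta(y)}^zQ(y,z')\,dz'.$$

This function is continuous on $[0,\infty[^2$, and $\mathcal C^1$ where $z>0$ and $y\ne0,h$. It satisfies

$$W(0,z)\le J^*(0)\qquad\text{for all }z\ge0.\tag{5.3}$$

**2.** We claim that $W_y\le P$. For $y>h$ both sides vanish. For $0<y<h$, the identities $IR=A+qv$ and $\lambda C=p+bA$ give $dJ^*/dy=p-qbv$. Since $Q(y,\zeta(y))=q$, it follows that

$$P-W_y=\int_\zeta^z(P_z-Q_y)\,dz'.$$

The integrand vanishes for $z'>z_1$. For $z'<z_1$ one has

$$P_z=\frac p\zeta f',\qquad Q_y=bv\Big[Ig(w)-\frac{P_\zeta}{\tilde bw}\Big],\qquad P_\zeta=\frac p\zeta(nf-xf'),\qquad bvI=\frac p\zeta\cdot\frac n{g(v)}.$$

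Hence $P_z-Q_y=pD/\zeta$, and the claim follows from (b).

In particular $W(y,z)\ge W(h,z)-hC(z)$ for $y\le h$. Letting $z\to0$, we conclude that $W(y,0)\ge0$ for all $y$.

**3.** Consider any stem $(\hat\theta,\hat v)$, with mass function $\hat z$. Removing its leaves below height $\eta$ lowers the payoff by at most $\eta/s_0$, so it suffices to treat the case $\hat z(0)<\infty$. By (4.2) and (5.2), a.e. on the set where $\hat z>0$,

$$I\hat bR(\hat v)-\hat\lambda C(\hat z)\ \le\ \hat b\big(IR(\hat v)-\tilde A\big)-P\ \le\ Q\,\hat b\hat v-P\ \le\ -\frac d{dy}W(y,\hat z(y)).$$

Integrate up to the top of this stem, possibly at infinity, where $W$ has a non-negative limit. By (5.3), the payoff is at most $J^*(0)$. ∎

### 5.2 Equilibria in deep shade

**Lemma 5.2.** *There exists $\eta=\eta(\theta_0)>0$ such that an equilibrium exists whenever $\varepsilon(1+\delta)\le\eta$.*

**Proof.** We take $\eta<1/8$, so that $\alpha>1/2$.

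**1.** By (4.9) and Lemma 2.2, $A'\ge C'-\sqrt{2AI}$. Set $a\doteq\min\{1/2,\ \alpha^2\delta^{-\alpha}/8\}$. At a point where $A/C=a$,

$$C\cdot(A/C)'\ \ge\ \frac{\alpha C}{2\zeta}-\sqrt{2aCe^{-\zeta}}\ >\ 0,$$

because $\zeta^{2-\alpha}e^{-\zeta}<1$. Since $A/C\to1$ as $\zeta\to0$, we have $A/C>a$ on $]0,Z[$. Hence

$$r\le\frac C{s_0A}\le\frac{32(1+\delta)}{s_0}.\tag{5.4}$$

**2.** We claim that, if $\eta$ is small enough,

$$N\doteq n-\alpha g\ \ge\ 4\varepsilon\qquad\text{on }]0,Z[\,.\tag{5.5}$$

Since $N(0+)=1-\alpha/2>4\varepsilon$, it suffices to show that $\dot N>0$ at any point where $N=4\varepsilon$. By (5.4), at such a point $N(1+r)$ is bounded by a constant times $\eta$. From (4.12), (4.13) and (2.3),

$$\dot N=n\big[1-n-\zeta-\beta r(n-\alpha)\big]+\Omega\,[N\nu+\alpha g\chi],$$

$$\Omega=\alpha+r\big[\alpha R-N(1-\phi/R)\big]\ \ge\ \alpha-Nr+\alpha Rr\ >\ 0.$$

We have $n\le\alpha+N\le2$ and $n^2\le\alpha^2g^2+3N$. The inequality $v\le e^v-1$ is equivalent to $g\phi/R\le R\chi$. Therefore

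$$n\zeta=n^2r\phi/R\ \le\ \alpha^2Rr\,g\chi+3Nr.$$

The first term on the right is cancelled by the contribution of $\alpha Rr$ to $\Omega\cdot\alpha g\chi$. We are left with

$$\dot N\ \ge\ (\alpha-Nr)\,\alpha g\chi-N\big(2+3r+2r/s_0^2\big).$$

Since $\inf g\chi>0$, this is positive for small $\eta$.

**3.** We apply Lemma 5.1 with $f(x)=x^\alpha$ and $z_1=\infty$. Then $\tilde\theta=\theta$ and $\tilde A=x^\alpha A$, so (a) holds. If $w=\infty$, then $x>1$ and $D>0$. If $w<\infty$, in the notation of Lemma 2.2 we have $X=x^\alpha$ and $Xv/w=\gamma\xi$. Thus

$$D=\alpha x^{\alpha-1}-\alpha U+N\gamma(\xi-1).$$

For $x>1$ we use $\gamma\ge U/2$, $U\le1$, $\xi\ge x^{\alpha/2}$ and (5.5) to get

$$D/\alpha\ \ge\ x^{\alpha-1}-U\big[1-2\varepsilon(\xi-1)\big]\ \ge\ x^{\alpha-1}-\xi^{-2\varepsilon}\ \ge\ 0.$$

For $x<1$ we have $U\ge1$, $\gamma\ge1$ and $\xi\le x^{\alpha/2}\le1-\frac\alpha2(1-x)$. Hence

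$$\int_x^1D\,dx'\ \le\ 1-x^\alpha-\alpha(1-x)-(1-\alpha)(1-x)^2\ \le\ 0.$$

The last inequality holds because the expansion of $1-x^\alpha-\alpha(1-x)$ in powers of $1-x$ starts with the quadratic term, and its coefficients are positive with sum $1-\alpha$. This proves (b). ∎

### 5.3 An asymptotically sharp condition

**Lemma 5.3.** *For every $\mu\in\,]0,1[$ there exists $\delta_0=\delta_0(\mu,\theta_0)>0$ such that, for all $\alpha\in\,]0,1[$, an equilibrium exists whenever $\delta\le\min\{\mu\alpha,\delta_0\}$.*

**Proof.** Set $\mu'\doteq(1-\mu)/2$ and $K\doteq\exp\{2/(\mu's_0)\}$. We apply Lemma 5.1 with

$$z_1=K\delta,\qquad f(x)=\begin{cases}x&\text{if }x\le1,\\ 1+(x^\alpha-1)/\alpha&\text{if }x\ge1.\end{cases}$$

Notice that $f\le x$, $xf'\le x^\alpha$ and $\alpha\le xf'/f\le1$. In this proof the constants implied by $\mathcal O(\cdot)$ depend only on $\mu,\theta_0$. A large number $v_0\ge2$ will be fixed in step 4, and $\delta_0$ is chosen last.

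**1.** By (4.11), $P\le z/s_0$. Hence $P/C(z)\le K\delta/s_0$ for $z\le z_1$. It follows that $\tilde\theta=\theta_0+\mathcal O(\delta)$ and $\tilde b\tilde A=(1+\mathcal O(\delta))C(z)/s_0$. Therefore $\tilde r=\mathcal O(\delta)$ and

$$\tilde r\,\frac{xf'}f\ \le\ (1+\mathcal O(\delta))\frac\zeta{C(\zeta)}\ \le\ (1+\mathcal O(\delta))\,\delta\ \le\ (1-\mu')\alpha.\tag{5.6}$$

By (4.3), for fixed $\zeta$ this yields

$$\mu'\alpha\le\frac{\partial\ln\tilde A}{\partial\ln x}\le\alpha,\qquad-1\le\frac{\partial\ln\tilde b}{\partial\ln x}\le0.\tag{5.7}$$

At $z=\delta$ one has $\tilde A\ge1-\delta/s_0\ge e^{-2\alpha/s_0}$. By (5.7) and the choice of $K$, $\tilde A\ge1$ at $z=z_1$. This proves (a).

**2.** We claim that, for a constant $K_1$ independent of $v_0$,

$$n>1\ \text{ where }v\le v_0,\qquad\qquad1-n\le K_1\zeta\ \text{ on }]0,Z[\,.\tag{5.8}$$

By (5.6) with $x=1$, together with (4.12) and (4.14), we have $\Omega\ge\mu'\alpha$. So $v$ is increasing in $\zeta$.

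On the initial interval where $v\le v_0$, for $\delta_0$ small one has

$$C=(1+\mathcal O(\delta))A\ \le\ c_0\doteq\frac{1+\phi(v_0)}2\ <\ 1.$$

Since $\zeta/C=\delta C^\varepsilon$ and $1/\alpha=1+\varepsilon$, (5.6) gives $r/\alpha\le2\delta(1+\varepsilon)c_0^\varepsilon$. This tends to zero with $\delta$, uniformly in $\alpha$. At a point of this interval where $n=1$, we have $\zeta\le r$, and (4.13) gives

$$\dot n\ \ge\ \mu'\alpha\inf_{]0,v_0]}\nu-(1+s_0^{-2})\,r\ >\ 0.$$

Since $n(0+)>1$, the first claim follows.

Where $v\ge v_0$, one has

$$C(\zeta)\ge A\ge e^{-1}\phi(2),\tag{5.9}$$

and hence $r=\mathcal O(\zeta)$. By (4.13), $\dot n\ge-K_1\zeta$ wherever $n\le1$. An integration gives the second claim.

**3.** To prove (b), we show that $(x-1)D\ge0$. This is clear if $w=\infty$. Otherwise, set $\Sigma\doteq\tilde bR(w)/(bR(v))$ and rewrite (5.1) as

$$\frac D\gamma=f'\cdot\Big(\frac1\gamma-1\Big)+\Big[f'-1+\frac{f-xf'}\Sigma\Big]+(n-1)\Big(\frac f\Sigma-1\Big).\tag{5.10}$$

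By (5.7) and (2.3),

$$-1\le\frac{\partial\ln\Sigma}{\partial\ln x}\le\frac\alpha2,\qquad0\le\frac{\partial\ln(f/\Sigma)}{\partial\ln x}\le2.$$

The square bracket in (5.10) vanishes for $x\le1$. It is non-negative for $x\ge1$, because

$$f'-1\ge-(1-\alpha)\ln x,\qquad f-xf'=\varepsilon(x^\alpha-1)\ge(1-\alpha)x^{\alpha/2}\ln x,\qquad\Sigma\le x^{\alpha/2}.$$

The first term in (5.10) has the sign of $x-1$. If $n\ge1$, the last term has this sign as well or vanishes, and we are done.

**4.** It remains to consider the case $n<1$, where $v>v_0$ by (5.8). Given a constant $K_2$, choose $v_0$ so large that $\mu'(\chi-\nu)\ge K_2$ on $[v_0/2,\infty[$ and $g(v_0)\le\frac23g(v_0/2)$. By (2.3) and (5.7),

$$\frac{\partial\ln(1/\gamma)}{\partial\ln x}\ge K_2\alpha\qquad\text{as long as }v_0/2\le w<\infty.$$

Let $x<1$. Then $1/\gamma\le\max\{2/3,\ x^{K_2\alpha}\}$ and $f/\Sigma\ge x^2$. Hence

$$D/\gamma\ \le\ \Big(K_1\delta-\min\Big\{\frac13,\frac{K_2\alpha}2\Big\}\Big)(1-x^2).$$

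Let $x>1$. By (5.9), $x^\alpha=C(z)/C(\zeta)=\mathcal O(1)$. Moreover $f-1\le x^\alpha\ln x$ and $1/\Sigma\le b/\tilde b\le\min\{x,s_0^{-2}\}$. Thus $f/\Sigma-1\le K_3\ln x$, with $K_3$ independent of $v_0$. Using $f'\ge1/x$ and $1-n\le K_1\zeta\le K_1K\delta/x$, we obtain

$$D/\gamma\ \ge\ \big(K_2\alpha-KK_1K_3\,\delta\big)\frac{\ln x}x.$$

Since $\delta\le\alpha$, both estimates give the desired sign if $K_2\doteq\max\{2K_1,\,KK_1K_3\}$ and $K_1\delta_0\le1/3$. ∎

## 6 Non-existence at high density

Along the candidate, set $\omega\doteq A/v=\nu IR\le(I-q)/2$. By (4.9), (4.12) and the identity $\lambda C=(1+r)bA$,

$$Ig=q+\omega,\qquad\frac{\lambda C}{bv}=(1+r)\omega,\qquad-\zeta q'=\alpha(1+r)\omega,\qquad r\omega=\frac{\zeta Ig}n.\tag{6.1}$$

**Lemma 6.1.** *If the candidate is an equilibrium, then for every $\tau\in\,]0,Z]$*

$$\int_0^\tau\big[\alpha-(1-\alpha)r\big]\omega\,d\zeta\ \ge\ \int_\tau^Z\Big[1-\Big(1-\frac\tau\zeta\Big)^\alpha-\frac{\alpha\tau}\zeta\Big](1+r)\,\omega\,d\zeta.\tag{6.2}$$

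*The integrand on the right is non-negative.*

**Proof.** Cut off the top portion of mass $\tau$, leaving the rest unchanged. The new mass function is $(\zeta-\tau)_+$. The cost decreases by

$$\int_0^Z\big[1-(1-\tau/\zeta)_+^\alpha\big](1+r)\,\omega\,d\zeta.$$

By (6.1) and $q(Z)=0$, the sunlight decreases by

$$\int_0^\tau Ig\,d\zeta=\int_0^\tau\omega\,d\zeta+\alpha\int_0^Z\min\{1,\tau/\zeta\}(1+r)\,\omega\,d\zeta.$$

Optimality requires the second quantity to be at least as large as the first, which is (6.2). The last assertion follows by concavity. ∎

**Lemma 6.2.** *If an equilibrium exists, then*

$$\delta^\alpha\ \le\ \frac4{(1-\alpha)\sin\theta_0}.\tag{6.3}$$

**Proof.** Take $\tau=\min\{1,Z\}$. Extend $q$ by zero for $\zeta>Z$, and set $m\doteq\int_0^1(e^{-\zeta}-q)\,d\zeta$. Recall that $A(Z)=e^{-Z}$ and $\cos(\theta-\theta_0)\ge s_0$. The first equation in (4.9) then gives

$$m\ \le\ \int_0^\tau(I-q)\,d\zeta+A(\tau)\ \le\ \frac{C(1)}{s_0}=\frac{\delta^{-\alpha}}{s_0}.$$

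By (6.1) and (4.14), $r\omega\ge\frac23\zeta q$. Hence (6.2) implies

$$\frac\alpha2\,m\ \ge\ \frac23(1-\alpha)\int_0^1\zeta q\,d\zeta\ \ge\ \frac23(1-\alpha)\Big(1-\frac2e-m\Big).$$

Since $1-2/e>1/4$, it follows that $m\ge(1-\alpha)/4$. ∎

**Lemma 6.3.** $\limsup_{\alpha\to0}\delta^+(\alpha)/\alpha\le1$.

**Proof.** Otherwise there exist $\mu>1$ and a sequence of equilibria with $\alpha\to0$ and $\delta\ge\mu\alpha$. Fix $1<\mu_1<\mu_2<\mu$. All estimates below are uniform along this sequence.

**1.** By (6.3), $\delta^\alpha=\mathcal O(1)$. In particular $C(\alpha)=(\alpha/\delta)^\alpha$ is bounded away from zero. For $\zeta\le\min\{Z,\mu_2\alpha\}$, (4.11) gives $p/C\le\zeta^{1-\alpha}\delta^\alpha/s_0=\mathcal O(\alpha)$. On this interval we thus have

$$\theta-\theta_0=\mathcal O(\alpha),\qquad r=\mathcal O(\alpha),\qquad\Omega=\mathcal O(\alpha),\qquad A=(1+\mathcal O(\alpha))C.$$

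Suppose that $Z\le\mu_2\alpha$. Then $\int_0^Zq\,d\zeta=\alpha\int_0^Z(1+r)\omega\,d\zeta=\mathcal O(\alpha^2)$. Evaluating (4.10) at $Z$ we find $(Z/\delta)^\alpha=1+\mathcal O(\alpha^2)$, that is, $Z/\delta=1+\mathcal O(\alpha)$. For small $\alpha$ this contradicts $Z/\delta\le\mu_2/\mu$. We can thus assume $Z>\mu_2\alpha$.

**2.** We claim that, along a subsequence, for every $x\in\,]0,\mu_1]$

$$\frac{\omega(\alpha x)}{\omega(\alpha)}\to1,\qquad\quad\frac{\omega(\alpha x)}{\omega(\alpha)}=\mathcal O\big(1+|\ln x|\big).\tag{6.4}$$

Call $\bar v\doteq v(\alpha)$. Since $\phi(\bar v)\ge A(\alpha)$ is bounded away from zero, we can assume that $\bar v$ has a limit in $]0,\infty]$.

If the limit is finite, the bound $\Omega=\mathcal O(\alpha)$ gives $\phi(v(\alpha x))/\phi(\bar v)\to1$. Hence $v(\alpha x)-\bar v\to0$. Since $\omega\le1/2$ and $\omega(\alpha)$ has a positive limit, (6.4) follows.

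If $\bar v\to\infty$, consider $B\doteq I-A=(1+v)e^{-v-\zeta}>0$. By (4.10),

$$-\dot B=\zeta q+\frac{\alpha C}{\cos(\theta-\theta_0)}>0.$$

This quantity is $\mathcal O(\alpha)$ on $]0,\mu_2\alpha]$, and at least $\alpha C(\alpha)$ on $[\mu_1\alpha,\mu_2\alpha]$. On $]0,\mu_1\alpha]$ we thus have $B\ge\alpha C(\alpha)\ln(\mu_2/\mu_1)$, and therefore

$$\zeta+\frac{v\dot v}{1+v}=-\frac{\dot B}B=\mathcal O(1).$$

So $\dot v=\mathcal O(1)$ wherever $v\ge1$, which implies

$$\big|\max\{1,v(\alpha x)\}-\bar v\big|=\mathcal O(|\ln x|).$$

Since $\omega=I\phi(v)/v\le1/\max\{1,v\}$ and $\omega(\alpha)\sim1/\bar v$, (6.4) holds in this case as well.

**3.** Fix $t\in\,]0,1[$ and use (6.2) with $\tau=\alpha t$. On the left we insert the bound $r\ge\zeta/(1+\alpha/2)$, which follows from (4.12) and (4.14). On the right we replace $1+r$ by $1$ and integrate only up to $\mu_1\alpha$. We then divide by $\alpha^2\omega(\alpha)$ and let $\alpha\to0$.

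By (6.4), dominated convergence on the left and Fatou's lemma on the right yield

$$t-\frac{t^2}2\ \ge\ \int_t^{\mu_1}\Big[-\ln\Big(1-\frac tx\Big)-\frac tx\Big]dx=\sum_{j\ge2}\frac{t-t^j\mu_1^{1-j}}{j(j-1)}=t-\frac{t^2}{2\mu_1}+\mathcal O(t^3).$$

Since $\mu_1>1$, this is false for small $t$. ∎

**Proof of Theorem 4.1(ii)–(iii).** The inequality $\delta^-\le\delta^+$ is clear from the definitions. Part (iii) then follows from Lemmas 5.3 and 6.3.

For the lower bound in (ii), let $\eta$ be as in Lemma 5.2. If $\varepsilon\le\eta/2$, that lemma gives $\delta^-\ge\eta/(2\varepsilon)$. If $\varepsilon>\eta/2$, Lemma 5.3 with $\mu=1/2$ gives

$$\delta^-\ \ge\ \frac{\min\{1/2,\delta_0\}}{1+\varepsilon}\ \ge\ \min\{1/2,\delta_0\}\,\frac\eta{2+\eta}\cdot\frac1\varepsilon.$$

For the upper bound, Lemma 6.3 provides $\alpha_0=\alpha_0(\theta_0)>0$ such that $\delta^+\le2\alpha\le2/\varepsilon$ for $\alpha\le\alpha_0$. For $\alpha>\alpha_0$ we use (6.3) together with $(1-\alpha)^{-\varepsilon}=(1+1/\varepsilon)^\varepsilon\le e$, obtaining

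$$\delta^+\ \le\ \Big(\frac4{s_0}\Big)^{1/\alpha_0}\frac e{1-\alpha}\ \le\ \Big(\frac4{s_0}\Big)^{1/\alpha_0}\frac e{\alpha_0}\cdot\frac1\varepsilon.$$

Since $1/\varepsilon=\alpha/(1-\alpha)$, the proof is complete. ∎

## 7 Concluding remarks

The smallness assumption in [2, Theorem 7.2] is not needed for uniqueness, but some bound on the density is needed for existence. In the original variables, Lemma 6.2 rules out any equilibrium when

$$\rho_0>\cos\theta_0\,\Big(\frac{4c}{(1-\alpha)\sin\theta_0}\Big)^{1/\alpha}.$$

The amount of shade is not by itself the obstruction. At the ground one has $e^{-Z}=A\le(Z/\delta)^\alpha$. Along the equilibria with $\alpha\to1$ and $\delta=\frac{c_1}{2}\cdot\frac{\alpha}{1-\alpha}$, the light intensity $I(0)=e^{-Z}$ therefore tends to zero.

For Model 1 the set of densities admitting an equilibrium is an interval. For Model 2 we have not proved this: Theorem 4.1 shows that the ratio $\delta^+/\delta^-$ is bounded uniformly in $\alpha$ and tends to $1$ as $\alpha\to0$. Whether $\delta^-(\alpha)=\delta^+(\alpha)$ for each fixed $\alpha$ remains open.
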